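# Tight bounds on the number of candidate balls in multi-instance spherical separation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-instance learning; Spherical separation; Local optima; Combinatorial geometry

**Abstract.** Separation of bags of instances in $\mathbb R^d$, $d\ge2$ fixed, by a ball is considered. It is shown that $n$ positive instances have $O(n^{d-1})$ inclusion-maximal subsets that fit in a ball free of negative instances, however many negative instances there are. For data in general position, the margin has $O(n^{d-1})$ local maxima of nonnegative value. Training sets with bags of size at most two show that both orders are attained, and that both rise to $n^d$ when negative margins are allowed. In the plane the first bound is $2n$, which is attained up to $O(\sqrt n)$. A Monte Carlo algorithm follows that decides separability of integer data with $s$ instances in $O(s^{d-1+1/d+\varepsilon})$ expected arithmetic operations.

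## 1. Introduction

In multi-instance classification, labels are attached to finite sets of points, called bags. The model comes from drug design [8], where one suitable conformation is enough to make a molecule active. Plastria, Carrizosa and Gordillo [13] proposed to label a bag positive when it meets a ball, and to choose this ball by maximizing a margin. For $s$ instances in $\mathbb R^d$ their optimality conditions leave $O(s^{d+2})$ candidates, which they either enumerate in time $O(s^{d+3})$ or explore by Variable Neighborhood Search. We determine how far such a candidate set can be reduced.

Standard tools go part of the way. Let $n$ be the number of positive instances. The balls that avoid the negative instances correspond to the points of a convex polyhedron in $\mathbb R^{d+1}$. By the zone theorem of [3], those on its boundary cut out $O(n^d\log n)$ sets of positive instances, and counting linear programming bases shows that $O(n^d)$ of these sets are inclusion-maximal. These are the best earlier bounds we know of.

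Several related objects have been studied. Pairs of points that fit in a disk avoiding given obstacles underlie the witness Delaunay graphs of [1]. Aronov and Har-Peled [2] approximate the disk that covers the most red points and no blue point, a problem for which the exact methods known to us are near-quadratic. The distance to the farthest bag is analyzed in [10], and local extrema of levels in arrangements are counted in [7,9].

We show that the exponent depends on the sign of the margin. For fixed $d\ge2$ the worst cases are as follows, with upper bounds that do not depend on the number of negative instances.

| | Nonnegative margin | Negative margin |
|---|---|---|
| Maximal separable sets at a given margin | $\Theta(n^{d-1})$ | $\Theta(n^d)$ |
| Local optima, in general position | $\Theta(n^{d-1})$ | $\Theta(n^d)$ |

The upper bounds are proved in Sections 3 and 4, and the matching examples are built in Section 5. The main step concerns the extreme separating center in a given direction. It may take $d$ positive instances to determine this center, but $d-1$ suffice for a fixed fraction of all directions. Averaging over directions is a classical device, see [4]. Here it is combined with a form of the inscribed angle theorem. Section 6 turns the argument into an algorithm, which in particular solves the problem of [2] exactly, with high probability, in $O(s^{3/2+\varepsilon})$ expected operations on integer data.

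## 2. Formulation of the problem

Throughout, $d\ge2$, and implied constants may depend on $d$ and $\varepsilon$. The positive bags $X_1,\dots,X_m\subset\mathbb R^d$ are nonempty, have $n$ instances in total, and have union $P$. The instances of the negative bags form a finite nonempty set $N$. After eliminating the two radii, Problem (3) of [13] asks for a center $c$ maximizing the *margin*

$$F(c)=\min_{b\in N}\|c-b\|^2-\max_j\min_{a\in X_j}\|c-a\|^2. \tag{1}$$

Some open ball centered at $c$ classifies all bags correctly if and only if $F(c)>0$.

For nonempty $S\subseteq P$ consider the concave piecewise linear function

$$F_S(c)=\min_{a\in S,\ b\in N}\left(\|c-b\|^2-\|c-a\|^2\right).$$

Its superlevel sets are the polyhedra

$$K_\delta(S)=\{c:\ 2(b-a)^\top c\le\|b\|^2-\|a\|^2-\delta\quad\forall a\in S,\ b\in N\}. \tag{2}$$

We write $\operatorname{val}(S)=\sup F_S$, which is attained when finite. A *selection* $T$ consists of one instance from each positive bag. Thus $F=\max_T F_T$.

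**Definition 1.** A nonempty set $S\subseteq P$ is *$\delta$-separable* if $K_\delta(S)\neq\varnothing$. It is *$\delta$-maximal* if it is inclusion-maximal with this property. The number of $\delta$-maximal sets is denoted by $M_\delta$.

For sufficiently small $\delta>0$, the $\delta$-separable sets are exactly those contained in an open ball that misses $N$.

We say that $c$ *captures* $a$ at level $\delta$ if $c\in K_\delta(\{a\})$. Since $K_\delta(S)\cap K_\delta(S')=K_\delta(S\cup S')$, distinct $\delta$-maximal sets have disjoint polyhedra. So $M_\delta$ is the length of the shortest list of centers such that every set captured by some center is captured by one in the list.

**Remark 1.** We may add to $N$ the vertices of a large simplex containing $P$ in its interior. Fix a point in each nonempty $K_\delta(S)$. If the new vertices are far enough away, these points remain feasible, so the $\delta$-separable sets do not change. All $K_\delta(S)$ are then bounded, because for each $a\in P$ the vectors $b-a$ positively span $\mathbb R^d$. We call such data *enclosed*.

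We use the usual linearization of balls. To $(c,t)\in\mathbb R^{d+1}$ we associate the function

$$\pi(x)=\|x\|^2-2c^\top x+t=\|x-c\|^2-r^2,\qquad r^2=\|c\|^2-t.$$

For fixed $x$ it is affine in $(c,t)$. Finally, put

$$\Phi=\sum_{i=1}^{d-1}\binom ni .$$

## 3. Maximal separable sets

Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. For a cone $\Gamma$, let $\omega(\Gamma)$ be the measure of its set of unit vectors.

**Lemma 1.** *Let $r>0$ and $\|a-c\|\le r$, and let $\Gamma$ be a polyhedral cone with apex at the origin. Then*

$$\omega\{e:\ c+re\in a+\Gamma\}\le2^{d-1}\omega(\Gamma).$$

**Proof.** For $z=c+re\ne a$, put $\ell=\|z-a\|\le 2r$ and let $\psi$ be the angle between $z-a$ and $e$. The map $e\mapsto(z-a)/\ell$ sends the set in question into $\Gamma$. It is injective, since an open ray from $a$ meets the sphere at most once. Its Jacobian is $(r/\ell)^{d-1}\cos\psi$. From

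$$r^2\ge\|a-c\|^2=r^2+\ell^2-2r\ell\cos\psi$$

we get $\cos\psi\ge\ell/(2r)$. The Jacobian is therefore at least $\frac12(r/\ell)^{d-2}\ge2^{1-d}$. □

**Lemma 2.** *Let the data be enclosed, let $\delta\ge0$, and let $S$ be $\delta$-separable. For a set of unit vectors $v$ of measure at least $2^{1-d}$, there is a subset $\sigma\subseteq S$, depending on $v$, such that $1\le|\sigma|\le d-1$ and*

$$\max_{c\in K_\delta(S)}v^\top c=\max_{c\in K_\delta(\sigma)}v^\top c. \tag{3}$$

**Proof.** We may assume $|S|\ge2$. Consider the nonempty polytope

$$C=\{(c,t):\ \pi(a)\le-\delta\ \ \forall a\in S,\quad \pi(b)\ge0\ \ \forall b\in N\},$$

which projects onto $K_\delta(S)$. Since $\delta\ge0$ and $|S|\ge2$, each point of $C$ describes a closed ball of positive radius containing $S$.

Write $\hat x=(x,1)$ and $w=(-2c,t)$, so that $\pi(x)=\|x\|^2+w^\top\hat x$. The constraints of $C$ are lower bounds on the products of $w$ with the vectors $-\hat a$ and $\hat b$.

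Relax their right-hand sides by small generic amounts, which gives a simple polytope. Each of its vertices defines a *basis* $\beta=(\sigma,B)$, where $\sigma\subseteq S$, $B\subseteq N$ and $|\sigma|+|B|=d+1$. The corresponding inner normal cones

$$\hat\Gamma_\beta=\operatorname{cone}\big(\{-\hat a:a\in\sigma\}\cup\{\hat b:b\in B\}\big)$$

cover $\mathbb R^{d+1}$ and have disjoint interiors. An infeasible basic solution stays infeasible under small changes of the right-hand sides. Hence the constraints of $\beta$ are also tight at a vertex of $C$ itself. Let $c_\beta$ and $r_\beta$ be the center and radius of that vertex.

Call $\beta$ *good* if $1\le|\sigma|\le d-1$. For each good basis fix $a_\beta\in\sigma$ and put

$$\Gamma_\beta=\{v\in\mathbb R^d:\ (v,0)\in\hat\Gamma_\beta\}.$$

We establish three facts.

1. *Every nonzero $v\in\Gamma_\beta$ satisfies (3).* We have $v=\sum_B\mu_bb-\sum_\sigma\lambda_aa$ with nonnegative coefficients and $\sum\mu_b=\sum\lambda_a=:\Lambda>0$. Thus $v=\Lambda^{-1}\sum_{a,b}\lambda_a\mu_b(b-a)$. This is a nonnegative combination of normals of constraints of $K_\delta(\sigma)$ that are tight at $c_\beta$. So $c_\beta$ maximizes $v^\top c$ over $K_\delta(\sigma)$, and $c_\beta\in K_\delta(S)\subseteq K_\delta(\sigma)$.

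2. *Distinct good bases have cones $\Gamma_\beta$ that overlap in measure zero.* The intersection of two cones $\hat\Gamma_\beta$ lies in the boundary of each. Every facet is spanned by vectors with last coordinate $\pm1$, so its hyperplane meets $\mathbb R^d\times\{0\}$ in a proper subspace.

3. *For all but finitely many unit vectors $e$, some good basis satisfies $c_\beta+r_\beta e\in a_\beta+\Gamma_\beta$.* Among the balls given by the vertices of $C$, take one maximizing $c^\top e+r$, and put $z=c+re$. The ball $(c',r')$ of any vertex satisfies

   $$\|z-c'\|\ge(z-c')^\top e\ge r'. \tag{4}$$

   Hence the minimum of $\pi(z)$ over $C$ is $0$. Choose $\beta=(\sigma,B)$ with $\hat z\in\hat\Gamma_\beta$. Its vertex minimizes $\pi(z)$ over $C$, so it gives equality throughout (4). This means that $z=c_\beta+r_\beta e$. Moreover,

   $$z=\sum_{b\in B}\mu_bb-\sum_{a\in\sigma}\lambda_aa,\qquad \lambda,\mu\ge0,\qquad \sum\mu_b=1+\sum\lambda_a .$$

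   In particular $B\neq\varnothing$, so $\beta$ can fail to be good in only two ways.

   If $\sigma=\varnothing$, then $z\in\operatorname{conv}B$. Since $z$ and $B$ lie on one sphere, $z\in B$.

   If $B=\{b\}$, then $z-b=\sum\lambda_a(b-a)$. Each $a$ lies in the ball and $b$ lies on its boundary, so $(b-a)^\top(b-c_\beta)\ge0$. It follows that $r_\beta^2=\|z-c_\beta\|^2\ge r_\beta^2+\|z-b\|^2$, whence $z=b$.

   In both cases $e$ is one of the finitely many vectors $(b-c_\beta)/r_\beta$. For any other $e$ the basis is good, and $(z-a_\beta,0)=\hat z+(-\hat a_\beta)\in\hat\Gamma_\beta$, as claimed.

Fact 3 and Lemma 1 give $1\le2^{d-1}\sum_{\beta\text{ good}}\omega(\Gamma_\beta)$. Facts 1 and 2 complete the proof. □

**Theorem 1.** *For any $P$, any $N$ and any $\delta\ge0$,*

$$M_\delta\le2^{d-1}\sum_{i=1}^{d-1}\binom ni .$$

*In particular $M_\delta\le2n$ in the plane. For $\delta<0$ one has $M_\delta\le\sum_{i=1}^d\binom ni$.*

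**Proof.** Enclose the data. For almost every $v$, each nonempty polytope $K_\delta(\sigma)$ has a unique maximizer $c(\sigma,v)$ of $v^\top c$. At most $\Phi$ such points have $|\sigma|\le d-1$, and each lies in the polyhedron of at most one $\delta$-maximal set.

Let $\delta\ge0$ and draw $v$ from $\omega$. By Lemma 2, the polyhedron of any given $\delta$-maximal set contains one of these points with probability at least $2^{1-d}$. Taking expectations gives $2^{1-d}M_\delta\le\Phi$.

For $\delta<0$ fix one generic $v$. The maximizer over $K_\delta(S)$ is determined by $d$ of the constraints (2), so it equals $c(\sigma,v)$ for some $\sigma$ with $|\sigma|\le d$. □

## 4. Local optima

Theorem 1 concerns one level $\delta$, while the local optima of $F$ occur at many levels. To count them we follow how the superlevel sets merge as the level decreases, in the manner of Morse theory.

**Definition 2.** The data are in *general position* if both of the following hold.

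- (G1) Any $d+1$ or fewer instances are affinely independent. In particular no instance is repeated.
- (G2) For all $c,r,r'$, the positive instances at distance $r$ from $c$ and the negative instances at distance $r'$ from $c$ number at most $d+2$ together.

Condition (G1) is the assumption of [13]. Both conditions hold outside a set of data of measure zero. We assume them throughout this section.

Let $U\subseteq P$ be nonempty and $c\in\mathbb R^d$. Let $A$ consist of the points of $U$ farthest from $c$, and $B$ of the points of $N$ nearest to $c$. By concavity, $c$ maximizes $F_U$ if and only if $0\in\operatorname{conv}(A-B)$, that is,

$$\operatorname{conv}A\cap\operatorname{conv}B\neq\varnothing. \tag{5}$$

This is the intersection condition of [5]. When it holds, $c$ also maximizes $F_A$, and $\operatorname{val}(A)=\operatorname{val}(U)$. We then call $A$ *critical*, and write $D_A$ for the closed ball centered at $c$ with $A$ on its boundary.

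**Lemma 3.** *Assume general position and let $U,c,A,B$ satisfy (5).*

1. *The point $c$ is the only maximizer of $F_U$ and of $F_A$. The positive instances on the boundary of $D_A$ are exactly those of $A$.*
2. *We have $|A|\le d+1$, and $|A|\le d$ if $\operatorname{val}(A)\ge0$.*
3. *Every nonempty $W\subseteq P\cap D_A$ has $\operatorname{val}(W)\ge\operatorname{val}(A)$, with equality if and only if $A\subseteq W$.*

**Proof.** Write $\sum_A\lambda_aa=\sum_B\mu_bb$ with convex coefficients. By (G1) at least $d+2$ coefficients are positive. By (G2) we get that $|A|+|B|=d+2$, that all coefficients are positive, and that no further positive instance lies on the boundary of $D_A$. Also, no proper subset of $A$ can satisfy (5) with $B$.

The average of the functions $\|x-b\|^2-\|x-a\|^2$ with weights $\lambda_a\mu_b$ is constant in $x$ and equals $\operatorname{val}(A)$. At any maximizer $c'$ of $F_U$ or $F_A$ each of these functions is at least $\operatorname{val}(A)$, and hence equal to it. So $c'-c$ is orthogonal to all the vectors $b-a$. These span $\mathbb R^d$ by (G1), which proves statement 1.

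If $|A|=d+1$, the single point of $B$ lies in the interior of $\operatorname{conv}A$, and then $\operatorname{val}(A)<0$. This proves statement 2.

For statement 3 we have $F_W(c)\ge\operatorname{val}(A)$. If $A\subseteq W$, then $F_W\le F_A$ gives equality of the values. Conversely, if the values are equal, then $c$ maximizes $F_W$ and the farthest points of $W$ form the set $W\cap A$. This set satisfies (5) with $B$, so it is all of $A$. □

**Theorem 2.** *For data in general position, the number of local maxima of $F$ with nonnegative value is at most*

$$2^{d-1}\Phi+2^d\left(\Phi+3n\binom n{d-2}\right)=O(n^{d-1}).$$

*The number of all local maxima is $O(n^d)$.*

**Proof.** Let $G_\delta$ be the graph whose vertices are the selections $T$ with $\operatorname{val}(T)\ge\delta$, where $T$ and $T'$ are adjacent if $\operatorname{val}(T\cup T')\ge\delta$. Define $G_\delta^+$ in the same way with strict inequalities, and call its vertices *old*.

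By Lemma 3, $G_\delta$ arises from $G_\delta^+$ by adding one clique for each critical set $A$ of value $\delta$. Its vertex set $\mathcal T(A)$, possibly empty, consists of the selections contained in $D_A$. A vertex that is not old belongs to just one of these cliques, because its maximizer is unique. We start from $G_{+\infty}$ and add the cliques one at a time, in order of decreasing value.

*Each local maximum creates a component.* Let $c$ be a local maximum of value $\delta$. If $F_T(c)\ge\delta$, then $F_T\le F$ shows that $F_T(c)=\delta$ and that $c$ is a local, hence global, maximizer of $F_T$. At least one such $T$ exists. It gives a critical set $A$ with center $c$ for which $\mathcal T(A)$ is nonempty and has no old vertex. Distinct local maxima give distinct sets $A$.

*Few cliques merge components.* By Lemma 3(3), a selection $T\in\mathcal T(A)$ is old exactly when $A\not\subseteq T$. Two old selections $T,T'\in\mathcal T(A)$ are adjacent in $G_\delta^+$ exactly when $A\not\subseteq T\cup T'$. Old selections with the same intersection with $A$ are therefore adjacent. So the clique lowers the number of components by less than $2^{|A|}$.

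Call $A$ *tied* if some bag has at least two instances in $A$ and none in the interior of $D_A$. Suppose that $A$ is not tied and that $\mathcal T(A)$ has an old vertex. Form $T_0$ by taking from each bag an instance interior to $D_A$ if there is one, and otherwise its only instance in $D_A$. Then $T_0\cap A\subseteq T$ for all $T\in\mathcal T(A)$. So $T_0$ is old, and in $G_\delta^+$ it is equal or adjacent to every old vertex of the clique. Hence only tied sets lower the number of components.

*Counting tied sets.* Let $A$ be tied, of size $k\in\{d,d+1\}$. Let $X$ be a bag as in the definition, take distinct $a,a'\in A\cap X$, and put $\tau=A\setminus\{a,a'\}$. The pairs $(c,t)$ for which $\pi$ vanishes on $\tau$ form an affine space of dimension $d+3-k\in\{2,3\}$. In this space the inequalities

$$\pi(x)\ge0\qquad(x\in X\setminus\tau)$$

define a polyhedron. The ball $D_A$ is a point of it at which exactly the inequalities of $a$ and $a'$ are tight, and these are independent by (G1). Thus $D_A$ lies in the relative interior of a face of codimension two, and this face determines $\{a,a'\}$.

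A polyhedron of dimension two or three with at most $|X|$ facets has at most $3|X|$ such faces, by Euler's formula. Summing over $\tau$ and $X$, there are at most $3n\binom n{k-2}$ tied sets of size $k$.

*Conclusion.* The number of components created is at most the final number of components plus the total decrease. Stop first at $G_0$. It has at most $M_0\le2^{d-1}\Phi$ components, since every vertex lies in a $0$-maximal set and selections in the same $0$-maximal set are adjacent. All critical sets used so far have size at most $d$, and at most $\Phi$ of them have size below $d$. This gives the first bound.

If we continue to the end, the graph becomes complete. There are $O(n^d)$ sets of size at most $d$ and $O(n^d)$ tied sets of size $d+1$. This gives the second bound. □

## 5. Extremal training sets

### 5.1. Arbitrary dimension

**Theorem 3.** *Let $k\ge1$ be an integer and $\delta\in\mathbb R$. There is a training set in general position, with bags of size at most two and with $F$ bounded above, that has the following properties.*

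1. *If $\delta\ge0$, then $|N|=2$ and $n=2(d-1)k$. There are at least $k^{d-1}$ local maxima of value greater than $\delta$, and $M_\delta\ge k^{d-1}$.*
2. *If $\delta<0$, then $|N|=1$ and $n=2dk$. There are at least $k^d$ local maxima with values in $(\delta,0)$, and $M_\delta\ge k^d$.*

**Proof.** Put $\rho=k^2+2$ and $\theta=\rho-\rho^2-1<0$. On the real line take the bags

$$\{\rho\},\qquad\{k-\rho\},\qquad\{j-\rho,\ j+\rho\}\quad(j=1,\dots,k-1),$$

which have $2k$ instances in total. Let $g(u)$ be the largest distance from $u$ to one of these bags, and put $f(u)=u^2-g(u)^2$. On $[0,k]$ we have $g(u)=\rho-\operatorname{dist}(u,\mathbb Z)$. On that interval, therefore,

$$f\le\theta-1\ \text{ on }\mathbb Z,\qquad f\ge\theta+1\ \text{ on }\mathbb Z+\tfrac12,\qquad f<\theta+k^2+1<0. \tag{6}$$

For statement 1, place a copy of these bags on each of the first $d-1$ coordinate axes. Let $N=\{\pm Re_d\}$, where $R=\sqrt{\delta-\theta}>k^2+1$. Then

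$$F(c)=\delta-\theta-2R|c_d|+\min_{i<d}f(c_i).$$

Consider the $k^{d-1}$ boxes $\prod_{i<d}[j_i,j_i+1]\times[-1,1]$, with integers $0\le j_i<k$. By (6), $F\ge\delta+1$ at the center of each box and $F\le\delta-1$ on its whole boundary.

For statement 2, place a copy on each of the $d$ axes and let $N=\{0\}$. Then $F(c)=\min_if(c_i)$, which is negative on $[0,k]^d$. In each of the $k^d$ unit boxes of this cube, $F\ge\theta+1$ at the center and $F\le\theta-1$ on the boundary. Scaling by $\sqrt{\delta/\theta}$ turns the level $\theta$ into $\delta$.

In both cases the vectors $b-a$, with $b\in N$ and $a$ in a singleton positive bag, positively span $\mathbb R^d$. So $F$ is bounded above. This spanning property and the strict comparisons with $\delta$ and $0$ survive a small perturbation into general position.

Each box then has in its interior a local maximum $c$ of value greater than $\delta$. Take a selection $T$ with $F_T(c)=F(c)$. The convex set $K_\delta(T)\subseteq\{F\ge\delta\}$ contains $c$ and misses the boundary of the box, so it lies in the interior. The same then holds for $K_\delta(S)$, where $S$ is any $\delta$-maximal set containing $T$. Different boxes thus give different $\delta$-maximal sets. □

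**Remark 2.** Theorems 1–3 prove all entries of the table in Section 1. They also limit the approach of [13]. Any necessary condition that holds at all local optima must retain $(n/2d)^d$ candidates on some training sets. On some separable training sets it must retain $(n/(2d-2))^{d-1}$ candidates, even after all those that misclassify a bag are discarded.

### 5.2. The planar case

In the plane the leading constant of Theorem 1 cannot be lowered.

**Theorem 4.** *For $d=2$, every $\delta\ge0$ and every $n=2k^2$ with $k$ a positive integer, there are $n$ positive and $n$ negative instances with*

$$M_\delta\ge2n-2\sqrt{2n}+1.$$

**Proof.** Color the grid $\{1,\dots,2k\}^2$ positive and negative like a chessboard. Each of its $(2k-1)^2=2n-2\sqrt{2n}+1$ unit squares has a positive diagonal $\{a,a'\}$ and a negative diagonal $\{b,b'\}$. The four constraints (2) between these points, at level $0$, have normal directions $\pm e_1,\pm e_2$. They force $c$ to be the center of the square.

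After any sufficiently small displacement of the grid points, these constraints still confine $c$ to a small neighborhood of that center. There every other positive instance is farther from $c$ than $b$ is. So no proper superset of a positive diagonal is $0$-separable.

We now choose the displacement. Keep the first row and column fixed, and treat the other points in lexicographic order. Each is the upper right corner of a square whose other three corners are already placed. Project it radially onto the circle through those three corners. Then move it a distance $\eta$ inwards if it is positive, and outwards if it is negative. By induction, all displacements tend to zero with $\eta$.

For each square, let $\pi$ be the function of the circle just used. An affine function can take any prescribed signs at three noncollinear points. Adding a small multiple of a suitable one to $\pi$ gives a circle with both positive corners strictly inside and both negative corners strictly outside. For small $\eta$ all other instances are outside as well.

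So every positive diagonal has $\operatorname{val}(\{a,a'\})>0$. Scale the configuration until all these values are at least $\delta$. Scaling preserves $0$-separability, so every positive diagonal is now $\delta$-maximal. □

## 6. A faster algorithm in fixed dimension

Let $s=n+|N|$. We count arithmetic operations and comparisons at unit cost, and assume that a direction can be drawn from $\omega$. Coordinates are integers of at most $L\ge2$ bits, and $\delta\ge0$ is a rational number of $O(L)$ bits. General position is not required.

By Cramer's rule, every nonempty $K_\delta(S)$ contains a point of norm $2^{O(L)}$. The data can therefore be enclosed using points with $O(L)$ bits.

**Algorithm 1.** Enclose the data and draw $v$ from $\omega$.

1. For every $\sigma\subseteq P$ with $1\le|\sigma|\le d-1$, maximize $v^\top c$ over the pairs $(c,t)$ with $\pi\ge0$ on $N$ and $\pi\le-\delta$ on $\sigma$. If the program is feasible, keep its solution as a candidate.
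2. For every candidate, count the positive bags having an instance $a$ with $\pi(a)\le-\delta$.
3. Return a candidate with the largest count, or any center if there is no candidate.

### 6.1. Generating the candidates

Matoušek [11] showed that $q$ halfspaces in $\mathbb R^D$, with $D\ge3$ fixed, can be preprocessed in time $O(q^{\lfloor D/2\rfloor+\varepsilon})$ so that any linear program over their intersection, with $O(1)$ additional constraints, is solved in polylogarithmic time. We apply this to

$$Q=\{(c,t):\ \pi(b)\ge0\ \ \forall b\in N\}\subset\mathbb R^{d+1}.$$

Since $\lfloor(d+1)/2\rfloor\le d-1$, step 1 takes $O(s^{d-1+\varepsilon})$ operations.

Every candidate lies on the boundary of $Q$. Otherwise a small decrease of $t$ would make all constraints slack, and $c$ could move in direction $v$. Consequently, $\pi(a)\le-\delta$ holds exactly when the candidate's center captures $a$.

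### 6.2. Evaluating the candidates

Step 2 uses the standard recursion by random sampling. It rests on two known results for fixed $D$.

- In an arrangement of $h\ge2$ hyperplanes in $\mathbb R^D$, the cells meeting the boundary of a convex set have $O(h^{D-1}\log h)$ faces in total [3].
- With probability at least $1/2$, a random sample of $O(p\log p)$ hyperplanes from a given family has the following property [6]. Every open simplex that misses the sample meets at most a fraction $1/p$ of the family.

**Lemma 4.** *Given $M\ge2$ points on the boundary of $Q$ and $n$ closed halfspaces grouped by color, one can count, for every point, the colors of the halfspaces containing it in $O(nM^{1-1/d+\varepsilon}+M\log M)$ expected operations.*

**Proof.** Perturb the halfspaces symbolically, first enlarging them slightly. Then the containments are unchanged, no point lies on a bounding hyperplane, and the hyperplanes are in general position. Fix a large constant $p$.

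A node of the recursion holds a set of points, a list of halfspaces and a counter. Sample the list as above. Within a large simplex containing the points, take the bottom-vertex triangulation of those cells of the sample arrangement that contain points. These cells meet the boundary of $Q$, so there are $O(p^d\log^{d+1}p)$ simplices, which is at most $p^{d+\varepsilon}$ for large $p$. Resample until each simplex is crossed by at most a fraction $1/p$ of the list.

Assign each point to a simplex containing it, and create a child for every simplex that receives a point. The child's counter is that of its parent plus the number of colors having a listed halfspace that contains the simplex. Its list consists of the crossing halfspaces of the other colors. Thus no color is counted twice. The expected work at a node is linear in its size.

Stop at empty lists or at depth $h=\lceil\log_pM^{1/d}\rceil$, and finish by direct comparison. Depth $i$ has at most $p^{(d+\varepsilon)i}$ nodes, each with at most $n/p^i$ halfspaces. The expected total is

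$$O\Big(\sum_{i\le h}\big(M+np^{(d-1+\varepsilon)i}\big)+Mn/p^h\Big),$$

which is within the stated bound. □

### 6.3. Maximizing the margin

**Theorem 5.** *Fix $d\ge2$ and $\varepsilon>0$. For integer data in the model above, each of the following tasks can be performed with error probability at most $1/s$.*

1. *Finding a center that captures, at a given level $\delta\ge0$, an instance from as many positive bags as possible, in $O(s^{d-1+1/d+\varepsilon})$ expected operations.*
2. *Deciding whether an open ball classifies all bags correctly, within the same bound.*
3. *Finding an exact maximizer of $F$ when $0\le\sup F<\infty$, with an additional factor $O(L\log L)$.*

**Proof.** The instances captured by a best center, if there are any, lie in a $\delta$-maximal set $S$. By Lemma 2, Algorithm 1 produces a candidate with center in $K_\delta(S)$ with probability at least $2^{1-d}$. So $O(\log s)$ independent runs suffice. In each run, Lemma 4 with $M=O(n^{d-1})$ gives the exponent $1+(d-1)^2/d=d-1+1/d$, up to a multiple of $\varepsilon$. This proves statement 1.

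Every finite $\operatorname{val}(S)$ is the value of a linear program in $d+1$ variables with integer data of $O(L)$ bits. It is thus a fraction whose numerator and denominator are bounded in absolute value by some integer $H=2^{O(L)}$. Taking $\delta=1/H$ in statement 1 proves statement 2.

For statement 3 put $F^*=\sup F$. Bisection on $\delta\in[0,H]$ takes $O(L)$ tests, each repeated $O(\log(sL))$ times, to find $c$ with $F(c)>F^*-H^{-2}$. The selection $T$ of instances nearest to $c$ then satisfies

$$F^*-H^{-2}<\operatorname{val}(T)\le F^*.$$

Distinct fractions with denominators at most $H$ differ by at least $H^{-2}$, so $\operatorname{val}(T)=F^*$. Maximizing $F_T$ is a linear program with $d+2$ variables and at most $s$ constraints, which is solved in linear time [12]. □

With $d=2$, singleton bags and $\delta=1/H$, statement 1 gives the $O(s^{3/2+\varepsilon})$ bound for the red–blue disk problem of [2].

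Observe that the lower bounds of Section 5 count candidates and local optima, and do not bound the running time of arbitrary algorithms. We do not know whether the factor $s^{1/d}$ spent on evaluation can be removed. The best constant in Theorem 1 for $d\ge3$ also remains to be determined.
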